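# Characterising Consistent Autoregressive Models with Gaussian Mixture Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Any-order autoregressive models, autoregressive neural processes and in-context predictors output one conditional distribution at a time, and different orders usually give different joint distributions. We determine when all orders agree if the output layer is a mixture of $K$ Gaussians, with no restriction on the network that computes it. On $\mathbb R^d$, the joint density must be a signed mixture of at most $K^d$ Gaussians. Every output component then has an affine mean and a constant variance. We use this to list all exchangeable sequences with $K$-component predictives. We also show that a consistent neural process whose components all respond to their context is a mixture of at most $K$ Gaussian process regression models.

## 1 Introduction

Many generative models are specified through conditionals. Orderless NADE (Uria et al., 2014) predicts any coordinate from any others. Autoregressive neural processes (Nguyen and Grover, 2022; Bruinsma et al., 2023) and prior-fitted networks (Müller et al., 2022) predict a new observation from a dataset. Such a model describes a single distribution only if it is *consistent*, meaning that the chain rule gives the same answer in every order. For sequences this is exchangeability, which is equivalent to exact Bayesian prediction under some prior.

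Consistency usually fails. Bruinsma et al. (2023) give it up in exchange for correlated, non-Gaussian predictions. Falck et al. (2024) find violations in language models, and Young (2026) studies the gap for conditional neural processes. Mittal et al. (2025) show that the attention masks proposed for exchangeability do not guarantee it, and they call for new architectures. This raises a question that no analysis of one architecture can answer: for a given output layer, which consistent models exist at all?

For a single Gaussian or exponential family, the answer is classical (Bhattacharyya, 1943; Arnold and Strauss, 1991; Arnold et al., 2001). Shekhovtsov et al. (2022) use it to describe variational autoencoders with a tight bound. The standard way to obtain a richer output is a Gaussian mixture (Bishop, 1994; Uria et al., 2014). The classical proofs take logarithms to reach a bilinear equation, and this step is unavailable for a sum. To our knowledge, no characterisation was known for two or more components, even with two variables.

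In this work we give the characterisation for every number of components and every dimension, assuming only measurability (Section 3.1). We then classify exchangeable predictors (Section 3.2) and treat neural processes (Section 3.3). Section 4 gives consequences for training, and Section 5 shows that the statements are sharp. The main step is a theorem on functions that are finite sums of exponentials of quadratics in each variable separately. The closest results we know concern entire functions and linear exponents (A. L. Ronkin, 1978; L. I. Ronkin, 1996).

## 2 Background

**Mixture Heads.** A *$K$-head* maps a context $c$ to the density
$$\sum_{k=1}^K w_k(c)\,\mathcal N\big(\cdot\,;\mu_k(c),\sigma_k^2(c)\big).$$
The weights, means and positive variances are arbitrary measurable functions, so every architecture is covered. After merging equal Gaussians and dropping zero weights, we call the remaining Gaussians the *experts*.

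An *any-order model* on $\mathbb R^d$ has a $K$-head $q(x_j\mid x_S)$ for each $S\subset\{1,\dots,d\}$ and $j\notin S$. An ordering $\pi$ gives the density
$$q_\pi(x)=\prod_{i=1}^d q\big(x_{\pi(i)}\mid x_{\pi(1)},\dots,x_{\pi(i-1)}\big).$$
The model is *consistent* if all $q_\pi$ agree almost everywhere (a.e.).

**Exchangeability.** We use the following forms of de Finetti's theorem (Aldous, 1985). An infinite exchangeable sequence is i.i.d. given a random *directing measure* $F$, and its predictive distributions converge weakly to $F$ almost surely. If the joint law of finitely many infinite sequences is invariant under permuting each one separately, then all entries are independent given the directing measures.

## 3 Consistency Analysis

We first treat finitely many variables. The results on sequences and processes then use the fact that $K$ stays fixed as variables are added.

### 3.1 Any-Order Models

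**Definition 3.1.** A probability density $p$ on $\mathbb R^d$ has *$K$-mixture sections* if, for each $j$ and a.e. $x_{-j}$, the function $x_j\mapsto p(x)$ is a.e. a nonnegative combination of at most $K$ Gaussian densities. It is *$K$-consistent* if $p$ and all its marginals have $K$-mixture sections.

The law of a consistent any-order model is $K$-consistent: for the marginal on $S\cup\{j\}$, use an order that lists $S$ and then $j$.

**Theorem 3.2.** *Let $p$ be a probability density on $\mathbb R^d$.*

*(i) If $p$ has $K$-mixture sections, then a.e.*
$$p=\sum_{k=1}^N c_k\,e^{Q_k},\qquad N\le K^d, \tag{1}$$
*where the $c_k$ are nonzero reals and the $Q_k$ are distinct polynomials that vanish at $0$ and have degree at most two in each variable.*

*(ii) If $p$ is $K$-consistent, each $e^{Q_k}$ is a multiple of a Gaussian density. For a.e. context, every expert of $p(x_j\mid x_S)$ is the corresponding conditional of one of these $N$ Gaussians. Its mean is therefore affine in $x_S$ and its variance is constant.*

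*Proof sketch:* The full proof is in Appendix B.

1. Finitely many values of a section determine its parameters locally. Those values are analytic in the other variables, so the parameters are analytic on some ball.
2. On that ball, each exponent $h$ and its exponential $e^h$ are both algebraic over a field generated by exponentials of quadratics. A theorem of Ax (1971) forces $h$ to be quadratic.
3. A divisibility argument handles the weights, and analytic continuation gives (1).
4. After a variable is integrated out, any non-Gaussian contributions would have to cancel. They cannot, because each expert contributes a positive function.

The converse can be read from the expansion. Say that two terms are in the same *$j$-class* if they have the same $\partial_jQ_k$. By Lemma A.3, a signed Gaussian mixture of total mass one is $K$-consistent exactly when, in every marginal and for every $j$, there are at most $K$ classes and each has a nonnegative sum.

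### 3.2 Exchangeable Predictors

Priors can be characterised by the form of their predictions (Diaconis and Ylvisaker, 1979; Fortini and Petrone, 2024). The next theorem does this for mixture heads.

**Theorem 3.3.** *An infinite real sequence is exchangeable with all predictives given by $K$-heads if and only if its law is a mixture of the following laws, with $K_0+K_1\le K$:*

*(a) at most one dictionary model: draw $w$ from an arbitrary prior on the simplex, then sample i.i.d. from $\sum_{i=1}^{K_0}w_i\varphi_i$, where the $\varphi_i$ are fixed Gaussians;*

*(b) $K_1$ conjugate normal models: draw $\theta\sim\mathcal N(m_k,\rho_k^2)$ with $\rho_k>0$, then sample i.i.d. from $\mathcal N(\theta,\sigma_k^2)$.*

*Proof sketch:* The full proof is in Appendix C.

1. Symmetry and the bound $K$ force each term of (1) to have a diagonal or diagonal-plus-rank-one covariance. The diagonal terms give (a).
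2. In any other term, all but boundedly many coordinates share their parameters. Otherwise marginalisation would create more than $K$ experts.
3. The higher cumulants of the corresponding directing measure then vanish, which gives (b).

An exactly Bayesian predictor with a $K$-head can thus reweight fixed Gaussians, or estimate the mean of a single Gaussian. It cannot learn a continuous noise level, since its expert variances converge to at most $K$ numbers chosen before any data are seen.

### 3.3 Neural Processes

Let $\mathcal T$ be any set of inputs. An *autoregressive neural process* assigns a $K$-head to each finite context of input–output pairs and each query input. Inputs may repeat, and each occurrence has its own output. Applying the heads in turn along a list of inputs gives a joint density. The process is *consistent* if permuting the list only permutes the coordinates of that density.

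Theorem 3.2 already shows that all experts of a consistent process are affine in the context outputs. If none ignores its context, the negative coefficients disappear and the bound $K^d$ drops to $K$.

**Theorem 3.4.** *Consider an autoregressive neural process with $K$-heads. Assume:*

*(i) it is consistent;*

*(ii) for all $s,t\in\mathcal T$, including $s=t$, every expert for the output at $t$ given one observation at $s$ has nonzero slope.*

*Then its law is a mixture of at most $K$ models*
$$X_i=f(t_i)+\sigma_k(t_i)\,\varepsilon_i,\qquad f\sim\mathcal{GP}(m_k,C_k),$$
*with independent standard normal $\varepsilon_i$. Conversely, every such mixture with $\sigma_k>0$ is consistent and has $K$-heads.*

The proof is in Appendix D.

## 4 Estimation

A trained model is only approximately consistent. The restriction in Theorem 3.2 persists under limits, so it also obstructs training. Both corollaries below are proved in Appendix E.

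**Corollary 4.1.** *If a density $p$ is not $K$-consistent, there is $\epsilon>0$ such that every any-order model with $K$-heads has $\max_\pi\|q_\pi-p\|_1\ge\epsilon$.*

By Pinsker's inequality, the average of $\mathrm{KL}(p\,\|\,q_\pi)$ over orders then has a positive lower bound that no increase in network size removes. For example, $X_2=\sin X_1+\varepsilon$ with independent standard normal $X_1,\varepsilon$ has exact Gaussian heads in one order. By Theorem 3.2, it is not $K$-consistent for any $K$.

Part (i) of the theorem also extends the Gaussian case of Shekhovtsov et al. (2022) to mixture encoders.

**Corollary 4.2.** *Let $p(x,z)=p_0(z)\,\mathcal N(x;f(z),\Sigma)$, with any prior density $p_0$, measurable $f$ and fixed $\Sigma\succ0$. If $p(z\mid x)$ is a mixture of at most $K$ multivariate Gaussians for a.e. $x$, then $f$ is affine a.e. and $p_0$ is a mixture of at most $K$ Gaussians.*

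## 5 Examples

**The bound $K^d$ is attained.** Take a product of $d$ univariate mixtures with $K$ components each. Using an independent copy at every input also shows that assumption (ii) of Theorem 3.4 cannot be dropped.

**Negative coefficients occur.** Let $\varphi=\mathcal N(0,1)$ and $\psi=\mathcal N(0,1/4)$, so that $\psi\le2\varphi$. Define
$$p(x,y)=\tfrac25\big[\varphi(x)\varphi(y)+\varphi(x)\psi(y)+\psi(x)\varphi(y)-\tfrac12\psi(x)\psi(y)\big].$$
Its sections have weights proportional to $\varphi+\psi$ and $\varphi-\psi/2$, both nonnegative. Its marginals are $\frac45\varphi+\frac15\psi$. Hence $p$ is $2$-consistent, but by Lemma A.2 it is not an ordinary finite Gaussian mixture.

**The marginals are needed in Theorem 3.2(ii).** The density proportional to $\exp(-(1+x^2)(1+y^2))$ has Gaussian sections and is not Gaussian (Bhattacharyya, 1943; Gelman and Meng, 1991).

**Other heads escape Theorem 3.3.** The normal-inverse-gamma model learns a variance and has Student-$t$ predictives. A Dirichlet process location mixture of Gaussians with a Gaussian base measure has finite mixture predictives, but their number of components grows.

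## 6 Conclusions

With a Gaussian mixture head, consistency reduces any network to a signed mixture of Gaussians. Exchangeability reduces it further, to a fixed dictionary and finitely many conjugate normal models. Other exactly consistent models require a different output layer or, for sequences, a growing number of components. Three questions remain: an explicit value of $\epsilon$ in Corollary 4.1, a process-level classification without assumption (ii) of Theorem 3.4, and the analogous results for logistic and Student-$t$ mixtures.

## A Linear Independence of Exponentials

Let $\mathcal Q_d$ be the space of real polynomials in $d$ variables that vanish at $0$ and have degree at most two in each variable. Let $\mathcal E_d$ be the real span of $\{e^Q:Q\in\mathcal Q_d\}$. We call a set *non-null* if it has positive outer measure. An analytic function on a connected open set that vanishes on a non-null set is identically zero.

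**Theorem A.1** (Ax, 1971). *Let $h_1,\dots,h_n$ be analytic functions on an interval that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(h_1,\dots,h_n,e^{h_1},\dots,e^{h_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.*

The next lemma is classical.

**Lemma A.2.** *On a connected open set, let $R_i$ be rational functions with nonconstant pairwise differences, and let $A_i$ be analytic algebraic functions. If $\sum_iA_ie^{R_i}=0$, then all $A_i=0$.*

*Proof.* Take a shortest nontrivial relation and divide by its first term. Each partial derivative is a shorter relation, so all its coefficients vanish. Hence $(A_2/A_1)e^{R_2-R_1}$ is a nonzero constant and $e^{R_2-R_1}$ is algebraic. On a generic line segment this contradicts Theorem A.1 with $n=1$. ∎

In particular, the expansion (1) is unique. To read experts from it, we separate Gaussians with analytic parameters off a null set, as in Balsells-Rodas et al. (2024), and apply linear independence (Yakowitz and Spragins, 1968). For a block $A$ of coordinates, put two terms in the same *$A$-class* if they have the same gradient $\nabla_AQ_k$.

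**Lemma A.3.** *Let $p$ have the form (1). Suppose that for a.e. $x_{-A}$, its section in $x_A$ is a nonnegative combination of at most $K$ Gaussians. Then there are at most $K$ classes and each class has a sum that is positive a.e. For a.e. $x_{-A}$, these sums, normalised in $x_A$, are exactly the experts.*

*Proof.* The sum over a class $C$ is $W_C(x_{-A})e^{Q_C(x)}$, where $Q_C=Q_k-Q_k|_{x_A=0}$ for any $k\in C$. The analytic function $W_C$ is nonzero by Lemma A.2. For a.e. $x_{-A}$, all $W_C(x_{-A})$ are therefore nonzero, and the polynomials $Q_C(\cdot,x_{-A})$ are distinct. Lemma A.2 in the variables $x_A$ now matches the two expansions of the section term by term. ∎

## B Proof of Theorem 3.2

### B.1 From separate to joint exponential sums

**Proposition B.1.** *Let $F:\mathbb R^m\times\mathbb R\to[0,\infty)$ be measurable. Suppose that for a.e. $x$, $F(x,\cdot)$ equals some $f_x\in\mathcal E_1$ a.e., and that for a.e. $y$, $F(\cdot,y)$ equals some $g_y\in\mathcal E_m$ a.e. Then $F$ equals a member of $\mathcal E_{m+1}$ a.e.*

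*Proof.* Both $f_x(y)$ and $g_y(x)$ are limits of local averages of $F$, so they are jointly measurable and agree a.e. Let $Y$ be the full-measure set of $y$ for which $g_y$ exists and $f_x(y)=g_y(x)$ for a.e. $x$.

In any dimension, write $\Psi(\cdot\,;\eta)=\sum_{l=1}^Ld_le^{u_l}$ for $\eta=(d_l,u_l)_{l\le L}$, with $u_l\in\mathcal Q$ and $L\ge0$. Call $\eta$ *reduced* if all $d_l\ne0$ and the $u_l$ are distinct. Let $r$ be its number of real coordinates.

The partial derivatives of $\Psi$ in $\eta$ are $e^{u_l}$ and nonconstant monomials times $d_le^{u_l}$. At a reduced $\eta$ they are linearly independent, by Lemma A.2. We can therefore choose $r$ points from any dense set so that the values of $\Psi$ there have an invertible Jacobian in $\eta$. The same holds for a suitable choice of $r$ Taylor coefficients at $0$, and these coefficients are polynomials in $\eta$.

**Step 1: parameters analytic in $x$.** Write $f_x=\Psi(\cdot\,;\theta(x))$ with $\theta(x)$ reduced. The space of reduced parameters is second countable, so some $\theta_0$ has the property that each of its neighbourhoods has a non-null preimage. Choose $y_1,\dots,y_r\in Y$ such that $E(\theta)=(\Psi(y_i;\theta))_i$ is an analytic diffeomorphism on a neighbourhood $O$ of $\theta_0$. For a.e. $x$ with $\theta(x)\in O$,
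$$\theta(x)=\tilde\theta(x):=E^{-1}\big(g_{y_1}(x),\dots,g_{y_r}(x)\big).$$
The map $\tilde\theta$ is analytic on an open set. Some ball $B$ in that set contains a non-null set on which $\theta=\tilde\theta$. After a translation, assume $0\in B$.

Define the analytic function $G(x,y)=\Psi(y;\tilde\theta(x))$ on $B\times\mathbb R$. For $y\in Y$, the functions $G(\cdot,y)$ and $g_y$ agree on a non-null set, so
$$G(x,y)=g_y(x)\qquad(x\in B,\ y\in Y). \tag{2}$$
For each fixed $x\in B$, we have $G(x,\cdot)\in\mathcal E_1$, and every derivative $\partial_x^\alpha G(x,\cdot)$ lies in the field
$$\mathbb K=\mathbb C\big(y,\ e^{v(y)}:v\in\mathcal Q_1\big).$$

**Step 2: parameters analytic in $y$.** Repeat Step 1 for the parameters of $g_y$, using Taylor coefficients at $0$ in place of values. By (2), these coefficients agree on $Y$ with analytic functions of $y$. We obtain an interval $I$ and an analytic reduced parameter on $I$ with
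$$G(x,y)=\sum_{l=1}^Ld_l(y)\,e^{u_l(x;y)},\qquad u_l(\cdot\,;y)\in\mathcal Q_m. \tag{3}$$
This holds for all $x\in B$ and a non-null set of $y\in I$, hence on $B\times I$.

**Step 3: the exponents.** Fix $\xi\in B$. The reduced parameter of $G(\xi+\cdot\,,y)$ is
$$\eta^\xi(y)=\Big(d_l(y)e^{u_l(\xi;y)},\ \ u_l(\xi+\cdot\,;y)-u_l(\xi;y)\Big)_{l\le L}.$$
View its coordinates as elements of the fraction field of analytic functions on $I$. Choose $r$ Taylor coefficients $J$ whose Jacobian at $\eta^\xi(y)$ is invertible for some $y$. Then $J$ is a polynomial map, $J(\eta^\xi)\in\mathbb K^r$, and $\det DJ(\eta^\xi)$ is a nonzero element of the field. Every derivation of $\mathbb K(\eta^\xi)$ over $\mathbb K$ therefore vanishes on $\eta^\xi$. In characteristic zero, this means that $\eta^\xi$ is algebraic over $\mathbb K$.

Let $h(y)=u_l(\xi;y)$. It is a linear combination of coordinates of $\eta^0$, and $e^h$ is a coordinate of $\eta^\xi$ divided by one of $\eta^0$. So $h$ and $e^h$ are algebraic over $\mathbb C(y,e^{v_1},\dots,e^{v_n})$ for some $\mathbb Q$-linearly independent $v_1,\dots,v_n\in\mathcal Q_1$. The $n+1$ functions $h,v_1,\dots,v_n$ and their exponentials thus generate a field of transcendence degree at most $n+1$. By Theorem A.1, $h$ is a constant plus a rational combination of the $v_i$.

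Hence $u_l(\xi;\cdot)$ is a polynomial of degree at most two for every $\xi\in B$. Finitely many points $\xi$ determine the coefficients of $u_l(\cdot\,;y)$ linearly, so $u_l\in\mathcal Q_{m+1}$.

**Step 4: the weights.** Evaluate (3) at $L$ points $x_i\in B$ for which $\det(e^{u_l(x_i;y)})\not\equiv0$. Cramer's rule gives $d_l=A_l/D$ with $A_l,D\in\mathcal E_1$ and $D\ne0$.

Let $\Gamma\subset\mathcal Q_1$ be the countable additive group generated by the exponents in $D$ and the $A_l$. By Lemma A.2, $\mathcal E_1$ is the direct sum of the spans of $\{e^v:v\in\gamma+\Gamma\}$ over the cosets of $\Gamma$. Multiplication by $D$ preserves each summand.

Put $\tilde u_l(x)=u_l(x;\cdot)-u_l(x;0)\in\mathcal Q_1$. For each $x\in B$, the following identity holds in $\mathcal E_1$:
$$D\,G(x,\cdot)=\sum_l e^{u_l(x;0)}A_l\,e^{\tilde u_l(x)}.$$
The maps $\tilde u_l$ are polynomial in $x$ and vanish at $0$. If two of them differ, their difference is nonconstant and lies in $\Gamma$ only for a null set of $x$. For all other $x$, take the component of the identity in the coset $\tilde u_l(x)+\Gamma$ and divide by $De^{\tilde u_l(x)}$. This gives
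$$\sum_{l':\,\tilde u_{l'}=\tilde u_l}e^{u_{l'}(x;0)}\,d_{l'}\in\mathcal E_1 .$$
The polynomials $u_{l'}(\cdot\,;0)$ in this sum are distinct, so their exponentials are linearly independent. Choosing several such $x$ and solving a linear system with constant coefficients shows that $d_l\in\mathcal E_1$.

**Step 5: continuation.** By (3), $G$ equals some $\tilde F\in\mathcal E_{m+1}$ on $B\times I$, hence on $B\times\mathbb R$. For $y\in Y$, equation (2) gives $g_y=\tilde F(\cdot,y)$ on $B$, hence on $\mathbb R^m$. ∎

*Proof of Theorem 3.2(i).* Fubini's theorem, Proposition B.1 and induction on the number of variables give $p\in\mathcal E_d$. Each $Q_k$ is determined by its $d$ partial derivatives. By Lemma A.3, each partial derivative has at most $K$ possible values, so $N\le K^d$. ∎

### B.2 Marginals force Gaussian terms

*Proof of Theorem 3.2(ii).* We use induction on $d$, the case $d=1$ being immediate. Fix $j$. Each $j$-class sums to $W\exp(-\frac12ax_j^2+bx_j)$, where $W\in\mathcal E_{d-1}$ and $a,b$ are polynomials in $x_{-j}$. By Lemma A.3, $W>0$ and $a>0$ a.e. Integrating over $x_j$ gives
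$$p(x_{-j})=\sqrt{2\pi}\sum_{\text{classes}}W\,a^{-1/2}\,e^{b^2/2a}. \tag{4}$$
Each summand is positive a.e. By induction, the left side is a signed Gaussian mixture.

**Each $a$ is constant.** Suppose not. Choose a ray along which all nonconstant $a$ tend to infinity. Let $U$ be the connected component of $\{\text{all }a>0\}$ that contains the tail of this ray.

Expand each $W$, and group the terms of (4) by their exponent modulo constants. In each group, Lemma A.2 gives an identity $\sum_i\gamma_ia_i^{-1/2}=\gamma$ on $U$. Here $\gamma_i,\gamma$ are constants and the sum involves only nonconstant $a_i$. Following the ray shows that $\gamma=0$. The summands of (4) with nonconstant $a$ therefore add up to zero on $U$, which contradicts their positivity. Since $j$ was arbitrary, all $\partial_i^2Q_k$ are constant.

**Each $b$ is affine.** We now have $\partial_i^2b=0$ for $i\ne j$. A term $Q_k$ contributes to (4) the exponent $R=Q_k|_{x_j=0}+b^2/2a$, and
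$$\partial_i^2R=\text{const}+(\partial_ib)^2/a .$$
These derivatives are all constant exactly when $b$ is affine. So the exponents from classes with non-affine $b$ differ, modulo constants, from all other exponents in (4). By Lemma A.2, the summands from those classes add up to zero. Positivity shows that there are none. Hence each $Q_k$ has total degree at most two.

**Each $Q_k$ has a negative definite Hessian.** Fix $v\ne0$ and change coordinates linearly so that $v$ is an axis. As in Lemma A.3, on a.e. line parallel to $v$, the classes of $p$ give exponentials of distinct quadratics with nonzero coefficients. If one had a nonnegative leading coefficient, the dominant term at one end of the line would not decay. This contradicts the integrability of $p$ on a.e. such line.

Thus each $e^{Q_k}$ is a multiple of a Gaussian density. The claim about experts follows by applying Lemma A.3 to the marginal on $S\cup\{j\}$. ∎

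## C Proof of Theorem 3.3

The predictive of (a) is a mixture of the $\varphi_i$, and each model in (b) has a Gaussian predictive. This proves sufficiency.

For necessity, note that the density $p_n$ of the first $n$ variables is $K$-consistent. By Theorem 3.2 it is a unique signed combination of Gaussian densities. We call those with nonzero coefficient the *terms of level $n$*. Coefficients are invariant under permuting coordinates. The coefficient of any Gaussian at level $n$ is the sum of the coefficients of its extensions at level $n+1$. In particular, every term extends to a term at every higher level.

### C.1 The shape of a term

Let $n\ge K+2$. If the off-diagonal entries in one row of a term's precision matrix were not all equal, permuting the other coordinates would give at least $n-1>K$ classes. So the precision has the form
$$\operatorname{diag}(a_1,\dots,a_n)-\beta\,\mathbf 1\mathbf 1^\top .$$
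Deleting coordinate $n$ keeps the other $a_i$ and replaces $\beta$ by $\beta a_n/(a_n-\beta)$. Hence all terms of level $n\ge2$ have this form. At each level the $a_i$ take at most $K$ values, by symmetry and Lemma A.3. These sets of values increase with $n$, so they have a common upper bound $\bar a$.

We claim that $\beta\ge0$. Marginals of a term with $\beta\ge0$ also have $\beta\ge0$. A term with $\beta<0$ would therefore start an infinite chain of extensions with $\beta_n<0$. Positive definiteness gives $a_i+a_j>0$ for $i\neq j$, so along the chain $a_j>0$ for all $j$ except possibly one index $i$. Deleting all coordinates other than $i$ gives
$$0<\frac1{\operatorname{Var}X_i}-a_i=\Big(\frac1{|\beta_n|}+\sum_{j\ne i}\frac1{a_j}\Big)^{-1}\le\frac{\bar a}{n-1}.$$
The variance and $a_i$ do not change along the chain, which is a contradiction.

Call a term *product* if $\beta=0$ and *correlated* if $\beta>0$. Marginalisation preserves each kind, and each kind is a union of classes. By Lemma A.3, the two partial sums are nonnegative. They are also symmetric and compatible across levels. The law thus splits as $\lambda P_0+(1-\lambda)P_1$, where $P_0$ and $P_1$ are exchangeable laws made of product and correlated terms respectively. A part with weight zero is omitted.

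By the Sherman–Morrison formula, a correlated term is the law of
$$X_i=\mu_i+v_i\theta+\sqrt{v_i}\,\varepsilon_i,\qquad\theta\sim\mathcal N(0,\tau), \tag{5}$$
where $v_i=1/a_i$, $\ 1/\tau=1/\beta-\sum_iv_i>0$, and the $\varepsilon_i$ are independent standard normals. Call $z_i=(\mu_i,v_i)$ the *type* of coordinate $i$. Marginalisation preserves $\tau$ and the remaining types.

The $j$-class of a term determines $(a_j,\beta,b_j)$, where $b_j=a_j\mu_j-\beta\sum_i\mu_i$. At each level this triple takes at most $K$ values over all terms and all $j$. Fix $\tau$ and the first type $z_1$, and consider only correlated terms with these values. Then:

- **(C1)** At each level, $\sum_iz_i$ takes at most $K$ values, since it is determined by $\tau$, $z_1$ and $(a_1,\beta,b_1)$.
- **(C2)** Over all levels, the types lie in one set $Z$ with $|Z|\le K^2$. Indeed, $z_j$ is determined by $\sum_iz_i$ and $(a_j,\beta,b_j)$, and the sets of types increase with the level.

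### C.2 Almost all coordinates share a type

Coefficients may be negative, so we must control cancellation under marginalisation. For finite $Z\subset\mathbb R^2$, introduce variables $(w_z)_{z\in Z}$ and give the monomial $w^u$ the *weight* $\sum_zu_zz$.

**Lemma C.1.** *For each $K$ there is $L$ with the following property. Let $|Z|\le K^2$, and let $\Lambda$ be a linear functional on polynomials in $w$ without constant term. Assume:*

*(a) $\Lambda(P\sum_zw_z)=\Lambda(P)$ for all such $P$;*

*(b) for each $n\ge1$, the weights of the degree-$n$ monomials with $\Lambda(w^u)\ne0$ form a set $G_n$ of size at most $K$.*

*Then $\Lambda(w^u)=0$ whenever two entries of $u$ are at least $L$.*

*Proof.* Write $(\sum_zw_z)^K=\sum_\gamma D_\gamma$, where $D_\gamma$ collects the monomials of weight $\gamma$. Fix $n>K$ with $G_n\ne\emptyset$. On forms of degree $n$, write $\Lambda=\sum_{g\in G_n}\Lambda_g$, where $\Lambda_g$ vanishes on monomials of weight other than $g$. For $\eta\notin G_{n-K}$ and any form $P$ of degree $n-K$,
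$$\sum_{g\in G_n}\Lambda_g(P\,D_{g-\eta})=0. \tag{6}$$
Indeed, if $P$ is a monomial of weight $\eta$, the sum equals $\Lambda(P)=0$. For any other monomial, each summand vanishes.

Consider the matrix $M(w)=(D_{g-\eta}(w))$, with rows $\eta\notin G_{n-K}$ and columns $g\in G_n$. We claim that it has full column rank at every $w\in\mathbb C^Z$ with at least two nonzero entries. We use the multiplicity argument of Hajós (1953).

Suppose $M(w)c=0$ with $c\ne0$. Choose a linear map $\ell:\mathbb R^2\to\mathbb R$ that is injective on $Z$ and on $G_n$. The nonzero entire function
$$\zeta\mapsto\Big(\sum_gc_ge^{-\ell(g)\zeta}\Big)\Big(\sum_zw_ze^{\ell(z)\zeta}\Big)^K=\sum_{\eta\in G_{n-K}}\Big(\sum_gc_gD_{g-\eta}(w)\Big)e^{-\ell(\eta)\zeta}$$
is a sum of at most $K$ exponentials. By the Vandermonde determinant, its zeros have order less than $K$. However, $\sum_zw_ze^{\ell(z)\zeta}$ has at least two frequencies, so it has a complex zero by Hadamard's factorisation theorem. This gives a zero of order at least $K$ and proves the claim.

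The maximal minors of $M$ are homogeneous, and their common zeros lie on the coordinate axes. By Hilbert's Nullstellensatz, their ideal contains $(w_zw_{z'})^L$ for some $L$ and all $z\ne z'$. Each minor has size at most $K$, and its entries are partial sums of the expansion of $(\sum_zw_z)^K$ in at most $K^2$ variables. Only finitely many ideals can therefore occur, and we may take $L>K$ depending only on $K$.

Finally, let $\Delta$ be a maximal minor and $P'$ a form of degree $n-\deg\Delta$. Fix $g$. Apply (6) to each row $\eta$ of the minor, with $P$ equal to $P'$ times the $(\eta,g)$ cofactor, and sum over the rows. This gives $\Lambda_g(P'\Delta)=0$. Hence $\Lambda$ vanishes on the degree-$n$ part of the ideal, which contains the stated monomials. ∎

Fix $\tau$ and $z_1$. Let $\Lambda(w^u)$ be the coefficient of the Gaussian (5) whose coordinates after the first have type counts $u$, in any fixed arrangement. Marginalisation gives (a), while (C1) and (C2) give the other hypotheses. Thus, in every correlated term at every level, all but at most $L'=1+K^2L$ coordinates share one type.

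### C.3 Conclusion

**The correlated part.** Let $F$ be the directing measure of $P_1$. It has all moments almost surely. For $j\ge3$, its $j$-th cumulant can be written as $\kappa_j(F)=\int\psi_j\,dF^{\otimes j}$ for a polynomial $\psi_j$. Take an even number $M>L'$ of disjoint blocks $B_1,\dots,B_M$ of $j$ coordinates each. Then
$$\mathbb E\,\kappa_j(F)^M=\mathbb E_{P_1}\prod_{i=1}^M\psi_j(X_{B_i}).$$
Under any term (5), the blocks are independent given $\theta$. At least one block has a single type, so it is i.i.d. Gaussian given $\theta$ and its factor has conditional mean zero. The right side therefore vanishes term by term.

Hence all cumulants of $F$ beyond the second vanish almost surely, and $F$ is Gaussian. The level-$n$ density of $P_1$ is then invariant under rotations that fix $\mathbf 1$, the symmetry studied by Smith (1981). This connected group permutes finitely many terms, so it fixes each one.

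For $n\ge3$, every correlated term thus has mean $m\mathbf 1$ and covariance $\sigma^2I+\rho^2\mathbf 1\mathbf 1^\top$ with $\rho>0$. Marginalisation preserves $(m,\rho,\sigma)$, so the list of triples and their coefficients is the same at every level. The data $(a_1,\beta,b_1)$ determine the triple. Each such term is therefore alone in its class and has a positive coefficient. These are the $K_1$ models in (b).

**The product part.** At level $n\ge3$, the univariate factors of product terms correspond to the remaining classes, so there are at most $K-K_1$ of them. The sets of factors increase with $n$. Their union is a set $\{\varphi_1,\dots,\varphi_{K_0}\}$ with $K_0+K_1\le K$. By Lemma A.3, the predictives of $P_0$ lie in its convex hull. This hull is weakly compact, so it also contains the directing measure. This gives (a). ∎

## D Proof of Theorem 3.4

The converse follows from Bayes' rule. For the forward direction, fix a finite $T\subset\mathcal T$ and form an array with one infinite row of outputs for each input in $T$. Its law is invariant under permuting each row separately.

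**Terms are Gaussian regression models.** Assumption (ii) with $s=t$ excludes product terms in a row. By Theorem 3.3, each row has a Gaussian directing measure. Consider the density of $n_s\ge3$ outputs from each row $s$. By de Finetti's theorem, it is invariant under rotating any one row about $\mathbf 1$. As in Appendix C.3, so is each of its terms.

A term therefore has mean $m_s$ on row $s$, covariance $C_{ss'}$ between distinct entries of rows $s$ and $s'$, and variance $C_{ss}+\sigma_s^2$ with $\sigma_s>0$. Marginalisation preserves $(m,C,\sigma)$, so the list of these parameters and their coefficients does not depend on $n=(n_s)$. The row means have covariance $C+\operatorname{diag}(\sigma_s^2/n_s)$, and letting all $n_s\to\infty$ shows that $C\succeq0$.

**Classes have positive mass.** Fix $t\in T$. Under a term, a new output at $t$ given these observations has mean $m_t+\alpha^\top(\bar x-m)$ and variance $\sigma_t^2+C_{tt}-\alpha^\top C_{\cdot t}$. Here $\bar x$ is the vector of row means, and
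$$\big(\operatorname{diag}(n)\,C+\operatorname{diag}(\sigma^2)\big)\alpha=\operatorname{diag}(n)\,C_{\cdot t}. \tag{7}$$
The slope, intercept and variance are rational functions of $n$, defined for all real $n\ge0$. Call this triple of functions the term's *signature*.

Some integer vector $n$ with all $n_s\ge3$ separates all distinct signatures. At that $n$, the classes of the new output are exactly the sets of terms with equal signature. By Lemma A.3, there are at most $K$ signatures, and each has a positive total coefficient.

**A signature determines its term.** If only $n_s$ is nonzero, then
$$\alpha_s=\frac{n_sC_{st}}{n_sC_{ss}+\sigma_s^2}. \tag{8}$$
So the signature determines whether $C_{st}=0$. If any term had $C_{st}=0$, all such terms together would have a positive total coefficient. The joint density of one output at $s$ and one at $t$ would then contain an uncorrelated term, contrary to (ii). Hence all $C_{st}\ne0$.

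At $n=0$, the signature gives $m_t$ and $\sigma_t^2+C_{tt}$. With only $n_s$ nonzero, its variance then gives $C_{st}$, its intercept gives $m_s$, and (8) gives $C_{ss}$ and $\sigma_s^2$. With $n_s=n_{s'}=1$ and all other entries zero, $(\alpha_s,\alpha_{s'})\ne0$, so (7) gives $C_{ss'}$. Each class is thus a single term. There are at most $K$ terms, all with positive coefficients.

**All inputs.** Choose a finite $T_0$ with the largest number of terms. For finite $T\supset T_0$, restriction maps the terms of $T$ onto those of $T_0$, because positive coefficients cannot cancel. By maximality it is a bijection, and it preserves coefficients. The parameters therefore join into functions $(m_k,C_k,\sigma_k)$ on all of $\mathcal T$. ∎

## E Proofs of the Corollaries

*Proof of Corollary 4.1.* The set of nonnegative combinations of at most $K$ Gaussians is closed in $L^1(\mathbb R)$. To see this, take a convergent sequence. Its weights are bounded. Along a subsequence, each weighted component converges a.e. to a multiple of a Gaussian, or to zero if its mean or variance degenerates. This identifies the limit.

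Suppose that a sequence of models has $q_\pi^{(n)}\to p$ in $L^1$ for every $\pi$. Given $S$ and $j\notin S$, take an order that lists $S$ and then $j$. The marginals on $S\cup\{j\}$ converge in $L^1$. Along a subsequence, their sections in $x_j$ converge in $L^1(\mathbb R)$ for a.e. $x_S$. By closedness, $p$ is $K$-consistent, a contradiction. ∎

*Proof of Corollary 4.2.* The joint density has $K$-mixture sections, so it has the form (1). Lemma A.3 for the block $x$ gives a single class. Hence $f$ equals a polynomial a.e., and
$$Q_k(x,z)=-\tfrac12x^\top\Sigma^{-1}x+x^\top\Sigma^{-1}f(z)+R_k(z)$$
with distinct polynomials $R_k$.

Lemma A.3 for the block $z$ shows that, for a.e. $x$, the Hessian of $Q_k$ in $z$ is negative definite and constant in $z$. It is affine in $x$, so it cannot depend on $x$. Thus $f$ is affine and each $R_k$ is quadratic. Each $z$-class is a single term, so $N\le K$ and all $c_k>0$. Each term is then integrable and hence Gaussian. Integrating over $x$ gives the claim about $p_0$. ∎
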